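# Network Channel Synthesis with Local Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication is saved, when correlated random variables are synthesized over a network, by unlimited random keys that are shared only among nearby nodes. Alphabets are finite, codes may be interactive, and a bit costs the distance that it travels. If every key is confined to a connected subgraph of total length $\rho$, and the terminals are at least $d>2\rho$ apart, then the keys save at most a fraction $2\rho/d$ of the optimal cost. This holds for every network of two-way links, every number of terminals and every target distribution. The constant 2 cannot be improved. For one source and one destination that are $d$ unit-length hops apart, with a key on every link, the optimal cost is exactly $I(X;Z)+(d-1)C(X;Z)$, where $C$ is Wyner's common information. We also find the entire rate region of arbitrarily long relay cascades with a key on every link, for a class of channels with uniform input that includes the erasure channels. In these cascades feedback can enlarge the region, although it never lowers the sum rate.

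## I. Introduction

In channel synthesis, also called strong coordination [1], [2], the inputs and outputs of a network must be close in total variation to i.i.d. samples of a target distribution. Over a single link, the required rate is the mutual information $I(X;Z)$ if common randomness is abundant [2], [3]. Without common randomness it is Wyner's common information $C(X;Z)$ [2], [4]. The ratio of these rates is unbounded, so it matters a great deal who holds the randomness. Results for cascade networks usually give every node access to one central source [5]–[7].

Satpathy and Cuff [7] pointed out that randomness shared by neighbors is more realistic, and asked what this restriction costs. They answered the question for a cascade with one relay. With unlimited randomness on each of the two links, the achievable rates are those that satisfy

$$R_1\ge I(X;U),\qquad R_2\ge I(U;Z)\qquad\text{for some } X-U-Z. \tag{1}$$

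A central source would allow rate $I(X;Z)$ on both links, so there is a loss. The result does not say whether the loss is paid once or grows with distance, or what happens in other networks.

We show that local randomness loses almost all of its value over long distances, in every network and for every target. Theorem 1 bounds the saving by twice the ratio of the span of a key to the separation of the terminals. The proof turns any code with local keys into a code without them, so it applies even where neither optimal cost is known. Theorem 2 gives the exact cost for one source and one destination with a key on every link: each relay adds one full Wyner common information. Section III treats entire rate regions. It compares an arbitrary network with the network obtained by dividing each link into many hops, and it extends (1) to any number of relays for erasure channels and their algebraic generalizations.

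The closest other work is that of Kurri, Prabhakaran and Sarwate [8]. They study a coordinator that broadcasts one message to processors holding different subsets of the randomness, a model without multi-hop communication. Yassaee, Gohari and Aref [9] solve interactive synthesis between two nodes.

We use several known ideas. Replacing shared randomness by a short random list goes back to Newman [10]. Our Lemma 2 is a form of multiple-access resolvability [11]. Uchibori et al. [12] also subsample the sources of a network one at a time, with list sizes governed by the alphabet sizes. Assigning nodes to terminals by a random radius is familiar from the 0-extension problem [13], and summing over cuts is standard in communication complexity [14]. Our contribution is to charge the useful rate of all distant keys to the traffic near the terminals, and then to spread that charge over the network.

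## II. Main Result

### A. Notation

All random variables in a code have finite alphabets. Logarithms are in base 2 unless stated otherwise. We write $\|\cdot\|$ for total variation, $X-U-Z$ for a Markov chain, and $K^j$ for $(K_1,\dots,K_j)$. For a target pair $(X,Z)$ we abbreviate

$$\mathsf I=I(X;Z),\qquad \mathsf C=C(X;Z)=\min_{X-U-Z}I(X,Z;U).$$

### B. Problem-Specific Definitions

A *network* is a finite connected graph in which link $e$ has length $w_e>0$. The shortest-path distance is denoted by $\operatorname{dist}$. Links are noiseless, and are two-way unless stated otherwise.

At least two nodes are *terminals*, and the others are *relays*. Each terminal has an input and an output, either of which may be constant. The *target* $Q$ is a joint distribution of all inputs and outputs on a finite alphabet $\mathcal A$. The inputs are drawn i.i.d. from their joint marginal under $Q$.

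A *key structure* $\mathcal K$ is a family of sets of nodes. The nodes of $S\in\mathcal K$ are the *holders* of a key $K_S$. The structure with *a key on every link* consists of all pairs of adjacent nodes.

**Definition 1.** A *code* of blocklength $n$ specifies a distribution, on an alphabet of any size, for each key and for the private randomness of each node. These variables are mutually independent and independent of the inputs. The code also specifies a finite schedule of fixed-length messages over the links. Each message and each output is a function of the input, keys, private randomness and received messages of its node. Link $e$ has rate $R_e$ if it carries $nR_e$ bits in total. We write $A$ for the tuple of all input and output sequences. The *error* of the code is $\|P_A-Q^{\otimes n}\|$.

The number of rounds may grow with $n$, and relays may compute arbitrary functions.

**Definition 2.** A rate vector $(R_e)$ is *achievable* if, for every $\epsilon>0$, some code of blocklength at least $1/\epsilon$ has error at most $\epsilon$ and rates at most $R_e+\epsilon$. The *cost* $\Gamma(\mathcal K)$ is the infimum of $\sum_e w_eR_e$ over achievable vectors.

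Thus $\Gamma(\emptyset)$ is the cost with private randomness only.

**Definition 3.** The *span* of a key is the least total length of a connected subgraph that contains its holders. Its *diameter* is the largest distance between two holders.

The diameter is at most the span, and they agree for a key with two holders.

### C. Main Result

**Theorem 1.** *Consider any network and any target. Suppose that distinct terminals are at distance at least $d$, and that every key has span at most $\rho$, where $0<\rho<d/2$. Then*

$$\Big(1-\frac{2\rho}{d}\Big)\,\Gamma(\emptyset)\;\le\;\Gamma(\mathcal K)\;\le\;\Gamma(\emptyset). \tag{2}$$

*The same holds if, in the definition of both costs, all nodes also share a central key that is uniform on at most $2^{nR_0}$ values, for any fixed $R_0\ge0$.*

In the *source–destination problem* there are two terminals. The source $s$ observes $X^n$, the destination $t$ outputs $Z^n$, and there is no central key.

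**Theorem 2.** *Consider the source–destination problem on any network, with $\operatorname{dist}(s,t)=d$. If every key has diameter at most $\rho$, where $0<\rho\le d$, then*

$$\Gamma(\mathcal K)\;\ge\;\rho\, I(X;Z)+(d-\rho)\,C(X;Z). \tag{3}$$

*Equality holds if $d\ge2\rho$ and some shortest path from $s$ to $t$ has nodes at distances $\rho$ and $d-\rho$ from $s$ that share a key with $s$ and with $t$, respectively. With unit lengths and a key on every link, for every $d\ge1$,*

$$\Gamma(\mathcal K)=I(X;Z)+(d-1)\,C(X;Z). \tag{4}$$

The proofs are in Sections IV and V.

### D. Remarks

The source–destination problem costs $d\,\mathsf I$ with an unlimited central key and $d\,\mathsf C$ with no shared randomness. By (4), the keys on all links together save $\mathsf C-\mathsf I$, which is what one key saves on one link. Neither interaction nor coding across several paths improves on this.

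On a cascade of $L$ links with a key on each, let $R_L^*$ be the least rate that suffices on all links at once. Forwarding a keyless code achieves $\mathsf C$, so (4) gives

$$\mathsf C-\frac{\mathsf C-\mathsf I}{L}\;\le\;R_L^*\;\le\;\mathsf C \tag{5}$$

for both one-way and two-way links. Wyner's common information is therefore the limiting rate of a long cascade even when neighbors share unlimited randomness.

The lower bounds also cover nodes of $S$ that observe different but correlated variables, since these can be generated from $K_S$. With a key on every link, one-time pads make all transmissions independent of $A$ at no extra rate. In that case our results are unchanged under the secrecy requirement of [7].

### E. Task Assignment Example

We show that (2) is sharp. Take a path of $d\ge3$ unit links with a key on every link, so that $\rho=1$. There are no inputs. The two ends must output distinct tasks $X\ne Z$, chosen uniformly from $q$ tasks.

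The first two nodes can read $X^n$ from their key. The second node then acts as a source for the remaining $d-1$ links. By (4), $\Gamma(\mathcal K)\le\mathsf I+(d-2)\mathsf C$. Without keys, the traffic on any one link makes $X^n$ and $Z^n$ conditionally independent. Lemmas 1 and 4 below then give $\Gamma(\emptyset)\ge d\,\mathsf C$.

If $X-U-Z$, the supports of $X$ and $Z$ given $U$ are disjoint, so $H(X,Z|U)\le\log(q^2/4)$. Hence

$$\mathsf C\ge\log\frac{4(q-1)}{q},\qquad \mathsf I=\log\frac q{q-1}.$$

As $q\to\infty$, the ratio $\Gamma(\mathcal K)/\Gamma(\emptyset)$ tends to the lower bound $1-2/d$.

## III. Variations on Network Channel Synthesis

We now pass from total cost to entire rate regions. The proofs for this section are in the appendix.

### A. Links with Many Hops

Let $G$ be a network whose links may be one-way or two-way, with any target. Form $G_L$ by replacing each link $e$ with a path of $L$ hops, oriented as $e$ was, through new relays. Place a key on every hop.

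**Theorem 3.** *Let $L\ge3$. If the hop rates $(R_{e,i})$ are achievable in $G_L$, then the link rates*

$$R_e=\frac1{L-2}\sum_{i=1}^LR_{e,i}$$

*are achievable in $G$ without any shared randomness.*

Conversely, a code for $G$ runs on $G_L$ by forwarding. Suppose all hops of a link have the same rate. Then the region of $G_L$ contains the keyless region of $G$, and is contained in that region scaled by $1-2/L$. In the spirit of network equivalence [15], a long chain of links with keys can be replaced by a plain link inside any network. The example of Section II-E shows that $L-2$ in the theorem cannot be increased.

### B. Arbitrarily Long Cascades with Relays

Consider the source–destination problem on a cascade of nodes $0,\dots,L$. Link $i$ joins nodes $i-1$ and $i$, which share the key $K_i$. In the *one-way* cascade all messages travel toward the destination. In the *two-way* cascade, $R_i$ counts both directions.

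A *coset channel* has an input $X$ that is uniform on a finite abelian group $\mathcal X$. Its output is $Z=(\Lambda,X+\Lambda)$, where $\Lambda$ is a random subgroup that is independent of $X$ and has any distribution. Examples are erasure channels, arbitrary erasure patterns on a vector, and, up to a relabeling, random linear measurements over a finite field.

A *subgroup chain* is a tuple of random subgroups, jointly distributed with $\Lambda$, such that $V_1\subseteq\dots\subseteq V_L\subseteq\Lambda$ almost surely. For such a chain put

$$a_i=\mathbb E\log\frac{|\mathcal X|}{|V_i|},\qquad g_i=I(V_1,\dots,V_i;\Lambda),\qquad g_0=0.$$

**Theorem 4.** *Fix a coset channel and $L\ge1$. A rate vector is achievable in the one-way cascade if and only if some subgroup chain satisfies*

$$R_i\ge a_i+g_{i-1},\qquad 1\le i\le L. \tag{6}$$

*It is achievable in the two-way cascade if and only if some subgroup chain and some $k_1,\dots,k_L\ge0$ satisfy*

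$$R_i\ge a_i+g_i-k_i,\qquad k_1+\dots+k_i\le g_i,\qquad 1\le i\le L. \tag{7}$$

The code that attains (4) is one-way, so the two regions have the same least sum rate. The regions themselves can differ.

**Corollary 1.** *Let $X$ be uniform on $q\ge2$ letters. Let $Z$ equal $X$ with probability $p$ and be erased otherwise, where $0<p<1-1/q$. Measure rates in nats. As $L\to\infty$,*

$$\mathsf C-R_L^*\sim\frac{2\pi^2\,p\,q\,(\ln q)^2}{(q-1)^2L^2}\quad\text{(one-way)},\qquad\quad \mathsf C-R_L^*=\Theta(1/L)\quad\text{(two-way)}.$$

Thus feedback helps even though the downstream nodes have no inputs. It carries their keys upstream.

## IV. Proof of Theorem 1

The upper bound in (2) is immediate. For the lower bound, we shorten the keys of a given code until they can be transmitted. We then let each terminal simulate the nodes around it.

### A. Cut Properties

Fix a code and a set $D$ of nodes. Let $\Omega_D$ consist of the inputs and private randomness of the nodes in $D$, together with all keys that have a holder in $D$. Let $\Pi_D$ consist of all messages between $D$ and its complement. Let $R(D)$ be the total rate of the links that carry them.

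**Lemma 1.** *Everything known to the nodes of $D$ is a function of $(\Omega_D,\Pi_D)$. Moreover:*

*(a) If $W$ is independent of $\Omega_D$, then $I(W;\Omega_D,\Pi_D)\le nR(D)$.*

*(b) Suppose there are no inputs outside $D$. Let $T$ consist of $\Pi_D$ and the keys that have holders on both sides of the cut. Then what is known inside $D$ and what is known outside $D$ are conditionally independent given $T$.*

*Proof.* The first claim follows by induction along the schedule. For (a),

$$I(W;\Omega_D,\Pi_D)=I(W;\Pi_D|\Omega_D)\le H(\Pi_D)\le nR(D).$$

For (b), the variables $\Omega_D$ and $\Omega_{D^c}$ are independent given the keys held on both sides. The event $\Pi_D=\pi$ says that each side sends its part of $\pi$ when it receives the other part. It is therefore the intersection of an event about $\Omega_D$ with an event about $\Omega_{D^c}$. Conditioning on it preserves independence. ∎

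### B. Soft-Covering

**Lemma 2.** *Let $K_1,\dots,K_m$ be independent, and let $A$ be jointly distributed with them and take values in $\mathcal A^n$. Put*

$$\kappa_j=\tfrac1nI(K_j;A|K^{j-1}).$$

*Fix $\eta>0$ and an integer $N\ge1$. Independently for each $j$, draw a list of $2^{\lceil Nn(\kappa_j+2\eta)\rceil}$ independent entries from $P_{K_j}^{\otimes N}$. Select one entry from each list, uniformly and independently, and pass the selection through $P_{A|K^m}^{\otimes N}$. The output distribution $\hat P$, which depends on the lists, satisfies*

$$\mathbb E\big\|\hat P-P_A^{\otimes N}\big\|\le m\left(\frac{4(\log|\mathcal A|+3)^2}{N\eta^2}+2^{-Nn\eta/2}\right). \tag{8}$$

*Proof.* We use the one-shot soft-covering bound [2, Sec. VII]. Suppose the input of a channel is replaced by a uniform choice among $M$ independent samples of it. For any $\tau$, the expected change of the output distribution in total variation is at most

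$$\Pr(\imath>\tau)+\tfrac12\sqrt{2^\tau/M}, \tag{9}$$

where $\imath$ is the information density between input and output.

Let $P_j$ be the output distribution when only the first $j$ keys are taken from lists. Then $P_0=P_A^{\otimes N}$ and $P_m=\hat P$. To bound $\|P_j-P_{j-1}\|$, use convexity to condition on the entries selected from the first $j-1$ lists. Averaged over the lists, these entries have distribution $P_{K^{j-1}}^{\otimes N}$ and are independent of list $j$. Hence (9) bounds $\mathbb E\|P_j-P_{j-1}\|$, with $\imath$ equal to a sum of $N$ independent copies of

$$\imath_j=\log\frac1{P(A|K^{j-1})}-\log\frac1{P(A|K^j)}.$$

The mean of $\imath_j$ is $n\kappa_j$. Each of the two logarithms is nonnegative, and exceeds $n\log|\mathcal A|+y$ with probability at most $2^{-y}$. Each therefore has $L^2$ norm at most $n\log|\mathcal A|+3$. It follows that

$$\operatorname{Var}(\imath_j)\le4n^2(\log|\mathcal A|+3)^2.$$

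Take $\tau=Nn(\kappa_j+\eta)$, apply Chebyshev's inequality, and sum over $j$. ∎

Repeating a code multiplies its error, so it is essential that (8) tends to zero with $N$ uniformly in $n$. We apply the lemma as follows.

Fix an achievable rate vector, an ordered selection of $m$ keys, and $\eta>0$. First choose $N\ge1/\eta$ so that (8) is at most $\eta$ for all $n$. Then choose a code from Definition 2 with $\epsilon\le\eta/N$. Run $N$ copies of it, taking the selected keys from lists that attain (8). The new code has the same link rates and error at most $2\eta$. Its $j$th selected key is a uniform *index* of rate at most $\kappa_j+3\eta$. We call this *shortening* the selected keys. A central key is never selected, and it keeps its rate.

### C. Construction of a Random Relocation

Regard each link $e$ as an interval of length $w_e$. For a point $p$ of the network, let $x(p)$ be its distance from the nearest terminal. That terminal is unique if $x(p)<d/2$. Let $\ell_e$ be the length of the part of link $e$ on which $x>\rho$. Put

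$$\beta=\frac1{1-2\rho/d}.$$

Draw a radius $r\in(\rho,d/2)$ with distribution function

$$F(x)=\beta\Big(1-\frac\rho x\Big),\qquad\rho\le x\le d/2.$$

Define $\phi(p)$ to be the terminal nearest to $p$ if $x(p)<r$, and $p$ itself otherwise. The map $\phi$ sends nodes to nodes and fixes every terminal.

**Lemma 3.** *For every link $e=uv$, we have $\mathbb E\operatorname{dist}(\phi(u),\phi(v))\le\beta\ell_e$.*

*Proof.* Along a link, $x$ is piecewise linear with slopes $\pm1$. Cut the link into finitely many segments on which $x$ is monotone and stays in one of $[0,\rho]$, $[\rho,d/2]$ or $[d/2,\infty)$. By the triangle inequality it suffices to treat one segment. Let its ends be $p$ and $p'$, with $x_1=x(p)<x_2=x(p')$. Its length is $x_2-x_1$, and a terminal nearest to $p$ is also nearest to $p'$.

In the first range both ends move to the same terminal, so the distance is zero. In the third range neither end moves, so the distance is at most $x_2-x_1$.

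In the middle range, neither end moves with probability $F(x_1)$. With probability $F(x_2)-F(x_1)$ only $p$ moves, and the distance is then $x_2$. Otherwise both ends move and the distance is zero. The expectation is at most

$$F(x_1)(x_2-x_1)+\big(F(x_2)-F(x_1)\big)x_2=x_2F(x_2)-x_1F(x_1)=\beta(x_2-x_1).\qquad∎$$

### D. Cost Analysis

For $S\in\mathcal K$, put $x_S=\min_{v\in S}x(v)$. Fix a tree $\mathcal T_S$ of total length at most $\rho$ that contains $S$. We claim that

$$\sum_{e\in\mathcal T_S}\ell_e\le\min(x_S,\rho). \tag{10}$$

This is clear if $x_S\ge\rho$ or if the left side is zero. Otherwise the tree contains a path from a point with $x=x_S$ to a point with $x>\rho$. At least $\rho-x_S$ of the length of that path lies where $x\le\rho$, which proves (10).

Start from an achievable rate vector. Order the keys of $\mathcal K$ by decreasing $x_S$ and shorten all of them. Below, $R_e$ and $\kappa_S$ refer to the code that is being repeated.

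For $y\ge0$, let $D_y=\{v:x(v)\le y\}$. This set contains every terminal, so $A$ is a function of $(\Omega_{D_y},\Pi_{D_y})$. The keys with $x_S>y$ are independent of $\Omega_{D_y}$, and they form an initial segment of the order. The chain rule and Lemma 1(a) give

$$\sum_{S:\,x_S>y}\kappa_S\le R(D_y).$$

Integrate over $0\le y<\rho$. A link $e=uv$ crosses the cut $D_y$ for a set of such $y$ of measure

$$\big|\min(x(u),\rho)-\min(x(v),\rho)\big|\le w_e-\ell_e.$$

Therefore

$$\sum_S\kappa_S\min(x_S,\rho)\le\sum_eR_e(w_e-\ell_e). \tag{11}$$

We now build a code that uses no key of $\mathcal K$. Node $\phi(v)$ performs all the work of node $v$. A message over link $uv$ is routed along a shortest path from $\phi(u)$ to $\phi(v)$. For each $S$, the image of one holder draws the index of $K_S$ privately. Before the rest of the code starts, this index is passed along $\mathcal T_S$, with each link of the tree routed in the same way. The terminals do not move, so the joint distribution of inputs and outputs is that of the shortened code.

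By Lemma 3, (10) and (11), the cost of the new code, averaged over $r$, is at most

$$\beta\sum_eR_e\ell_e+\beta\sum_S(\kappa_S+3\eta)\min(x_S,\rho)\;\le\;\beta\sum_ew_eR_e+3\eta\beta\rho|\mathcal K|.$$

Fix a radius for which this bound holds. As $\eta\to0$, the errors vanish and the rate vectors stay bounded. Any limit point of these vectors is achievable without the keys of $\mathcal K$. Hence $\Gamma(\emptyset)\le\beta\,\Gamma(\mathcal K)$.

A central key belongs to every $\Omega_{D_y}$ and is available at every node $\phi(v)$, so the argument is unchanged in its presence. ∎

## V. Proof of Theorem 2

Here $A=(X^n,Z^n)$. We consider codes with error at most $\epsilon$ and $n\ge1/\epsilon$. The symbol $o(1)$ denotes a quantity that vanishes with $\epsilon$, uniformly over such codes.

### A. Entropy Bounds

Distributions on $\mathcal A^n$ within total variation $\epsilon$ have entropies that differ by at most $\epsilon n\log|\mathcal A|+1$. In particular, $I(X^n;Z^n)\ge n(\mathsf I-o(1))$. The next lemma is the converse argument of [2], [4].

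**Lemma 4.** *If $X^n-T-Z^n$, then $I(T;X^n,Z^n)\ge n(\mathsf C-o(1))$.*

*Proof.* Let $J$ be an independent uniform time index. Continuity of entropy gives $H(X^n,Z^n)\ge n(H(X_J,Z_J)-o(1))$. Also, $H(X^n,Z^n|T)\le nH(X_J,Z_J|T,J)$. Since $X_J-(T,J)-Z_J$, we obtain

$$I(T;X^n,Z^n)\ge n\big(C(X_J;Z_J)-o(1)\big).$$

The distribution of $(X_J,Z_J)$ is within $\epsilon$ of $Q$. The auxiliary alphabet in the definition of $C$ can be bounded [4], so $C$ is lower semicontinuous by compactness. ∎

Next, let $D$ contain $s$ but not $t$, and let $K'$ be a tuple of keys with no holder outside $D$. Then $(K',X^n)$ is independent of $\Omega_{D^c}$. Lemma 1(a), applied to $D^c$, gives $I(K',X^n;Z^n)\le nR(D)$. Since $K'$ is independent of $X^n$,

$$I(K';A)=I(K',X^n;Z^n)-I(X^n;Z^n)\le n\big(R(D)-\mathsf I+o(1)\big). \tag{12}$$

We use (12) in both directions of the proof.

### B. Achievability

Let $U$ attain $\mathsf C$. By [7, Theorem 4], stated in (1), the one-way cascade with one relay achieves $R_1=I(X;U)$ and $R_2=I(U;Z)$. The Markov chain $X-U-Z$ gives

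$$R_1+R_2=\mathsf C+\mathsf I.$$

Apply (12) to the first key and the cut at the second link. It shows that the first key can be shortened to rate at most $R_2-\mathsf I$, up to an arbitrarily small excess.

Let $s'$ and $t'$ be the nodes of the shortest path at distances $\rho$ and $d-\rho$ from $s$. The shortened code is placed on the path as follows.

- The source takes the index of the first key from the key it shares with $s'$. It sends its message to $s'$.
- Node $s'$ forwards the message and the index to $t'$, at rate $R_1+R_2-\mathsf I=\mathsf C$.
- Node $t'$ performs the work of the relay, using the key it shares with $t$. It sends the second message to $t$.

The cost approaches

$$\rho R_1+(d-2\rho)\mathsf C+\rho R_2=\rho\,\mathsf I+(d-\rho)\mathsf C.$$

Taking $\rho=1$ gives the upper bound in (4) for $d\ge2$. The case $d=1$ is the point-to-point result [2], [3].

### C. Converse

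Let $B_y=\{v:\operatorname{dist}(s,v)\le y\}$. Fix $\theta\in[0,\rho)$, and let $m=m(\theta)\ge1$ be the number of radii $\theta,\theta+\rho,\theta+2\rho,\dots$ that are less than $d$. Write $D_1\subseteq\dots\subseteq D_m$ for the corresponding balls. Each contains $s$ and omits $t$.

Let $K_{(i)}$ be the tuple of keys with holders both inside and outside $D_i$. If $i<m$, the diameter bound puts all holders of these keys in $D_{i+1}$. The tuples $K_{(1)},\dots,K_{(m-1)}$ are therefore disjoint, hence independent, and have no holder outside $D_m$.

By Lemma 1(b), $X^n-(\Pi_{D_i},K_{(i)})-Z^n$. Lemma 4 then gives

$$n(\mathsf C-o(1))\le I(\Pi_{D_i},K_{(i)};A)\le nR(D_i)+I(K_{(i)};A). \tag{13}$$

By independence and (12),

$$\sum_{i<m}I(K_{(i)};A)\le I(K_{(1)},\dots,K_{(m-1)};A)\le n\big(R(D_m)-\mathsf I+o(1)\big). \tag{14}$$

Summing (13) over $i<m$ and using (14), we find

$$\sum_{i=1}^{m}R(D_i)\ge(m-1)\,\mathsf C+\mathsf I-o(1).$$

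Now integrate over $\theta$. We have $\int_0^\rho m(\theta)\,d\theta=d$. Also, link $e$ crosses the cut $B_y$ for a set of $y$ of measure at most $w_e$. Hence

$$\sum_ew_eR_e\ge\int_0^dR(B_y)\,dy\ge(d-\rho)\,\mathsf C+\rho\,\mathsf I-o(1).$$

Letting $\epsilon\to0$ proves (3), and with it the lower bound in (4). ∎

## VI. Summary

Keys of span $\rho$ save at most a fraction $2\rho/d$ of the cost of synthesis among terminals that are $d$ apart, whatever the network and the target. Between one source and one destination, with a key on every link, each relay costs exactly Wyner's common information. For coset channels we found the entire rate region of cascades of any length.

The entire region for a general channel over three or more hops is not determined here, and the binary symmetric channel is a natural next case. We also do not know whether Theorem 1 remains true when span is replaced by diameter, or whether (3) is tight for $\rho<d<2\rho$.

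## Appendix

### 1) Proof of Theorem 3 (Links with Many Hops)

Let $K_{e,i}$ be the key on hop $i$ of link $e$. Select the keys with $2\le i\le L-1$, order them link by link, and shorten them.

Fix $e$, and let $D$ consist of all nodes except the $L-1$ relays on $e$. The selected keys of $e$ are independent of $\Omega_D$, while the keys of all other links belong to $\Omega_D$. All terminals lie in $D$. The chain rule and Lemma 1(a) give

$$\sum_{i=2}^{L-1}\kappa_{e,i}\le R_{e,1}+R_{e,L}.$$

Some $i\in\{2,\dots,L-1\}$ therefore satisfies

$$R_{e,i}+\kappa_{e,i}\le\frac1{L-2}\sum_{j=1}^LR_{e,j}.$$

In $G$, each end of $e$ simulates the relays on its side of hop $i$. Every key of $e$ other than $K_{e,i}$ becomes private randomness of one end. The index of $K_{e,i}$ is drawn at one end and sent at the start, in a permitted direction. Link $e$ then carries only this index and the traffic of hop $i$. Do this for every link and let $\eta\to0$. ∎

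### 2) Proof of Theorem 4 (Arbitrarily Long Cascades)

*Achievability.* Fix a subgroup chain. There are independent finite random variables $W_1,\dots,W_{L+1}$ and functions $f_i$ such that

$$V_i=f_i(V^{i-1},W_i),\qquad \Lambda=f_{L+1}(V^L,W_{L+1}).$$

For example, $W_i$ may list one sample of $V_i$ for each value of $V^{i-1}$. Then $W^i-V^i-\Lambda$, so $I(W^i;\Lambda)=g_i$.

Apply Lemma 2 to $W_1,\dots,W_L$, with $n=1$, $A=\Lambda$ and $N\ge1/\eta$. Concatenate the $L$ indices into one uniform bit string. The first $i$ indices occupy $b_i$ bits, where

$$Ng_i\le b_i\le N(g_i+3L\eta),$$

and they determine the $N$ values of each of $V_1,\dots,V_i$.

Averaged over the lists, the selected entries are i.i.d. By the law of large numbers, the sum of $\log(|\mathcal X|/|V_i|)$ over the $N$ positions is at most $N(a_i+\eta)$ with probability tending to one. For large $N$, fix lists for which the probability that any of these bounds fails is small, and the distribution of $\Lambda^N$ is close to i.i.d.

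Suppose both ends of link $i$ know the first $b_i$ bits. Node $i-1$ sends the $N$ cosets $X+V_i$, using $\lceil N(a_i+\eta)\rceil$ bits. It can compute them from $X$ if $i=1$, and from $X+V_{i-1}$ otherwise. The destination draws $W_{L+1}$ privately at each position and outputs $(\Lambda,X+\Lambda)$. Since $\Lambda^N$ is independent of $X^N$, the error is at most the distance of $\Lambda^N$ from i.i.d. plus the probability that some message does not fit.

It remains to distribute the bit string. In the one-way cascade, take the $i$th index from $K_i$ and forward the earlier indices. Link $i$ carries $b_{i-1}$ index bits, which gives (6) as $\eta\to0$.

In the two-way cascade, mark consecutive blocks of lengths $\lfloor Nk_1\rfloor,\dots,\lfloor Nk_L\rfloor$ from the start of the string, and take block $i$ from $K_i$. By (7), block $i$ lies within the first $b_i$ bits. A bit of the $j$th index is needed at nodes $j-1,\dots,L$. If it belongs to block $i$, then $i\ge j$, and it is passed outward from link $i$ over the other links among $j,\dots,L$. If it belongs to no block, node $j-1$ draws it and sends it forward. Link $i$ carries $b_i-\lfloor Nk_i\rfloor$ index bits, which gives (7).

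*Converse.* Take codes with $\epsilon\to0$. Let $\Pi_i$ be the traffic on link $i$, and put $T_i=(\Pi_i,K_i)$. By Lemma 1(b),

$$X^n-T_1-\dots-T_L-Z^n.$$

Define $\gamma_0=0$ and

$$\alpha_i=\tfrac1nI(X^n;T_i),\qquad\gamma_i=\tfrac1nI(T_i;Z^n|X^n),\qquad\kappa_i=\tfrac1nI(K_i;A|K^{i-1}).$$

In the one-way cascade, $K_i$ is independent of $(X^n,T_{i-1})$, where $T_0$ is constant. Hence

$$nR_i\ge I(X^n,T_{i-1};T_i)=n\alpha_i+I(T_{i-1};T_i|X^n)\ge n(\alpha_i+\gamma_{i-1}). \tag{15}$$

In the two-way cascade, $I(T_i;A)\le nR_i+I(K_i;A)$, and $I(K_i;A)\le n\kappa_i$ because the keys are independent. Also $(X^n,K^i)-T_i-Z^n$, so $I(K^i;A)=I(K^i;Z^n|X^n)\le n\gamma_i$. Hence

$$R_i\ge\alpha_i+\gamma_i-\kappa_i,\qquad\kappa_1+\dots+\kappa_i\le\gamma_i. \tag{16}$$

We now extract a subgroup chain. Let $J$ be an independent uniform time index. Put $U_i=(T_i,J)$ for $i\le L$, and $U_{L+1}=(Z^n,J)$. Let $\Lambda_J$ be the subgroup in the output $Z_J$, and let $\nu$ be the number of subgroups of $\mathcal X$. Define

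$$p_i(\lambda)=\Pr(\Lambda_J=\lambda|U_i),\qquad\tau_i=\epsilon^{2^{-i}},\qquad V_i=\bigcap_{\lambda:\,p_i(\lambda)>\tau_i}\lambda,$$

where an empty intersection is $\mathcal X$. In particular, $V_{L+1}=\Lambda_J$. These subgroups have three properties.

First, they are nested with high probability. The Markov chain gives $\mathbb E[p_{i+1}(\lambda)|U_i]=p_i(\lambda)$. By Markov's inequality,

$$\Pr\big(p_i(\lambda)\le\tau_i,\ p_{i+1}(\lambda)>\tau_{i+1}\big)\le\tau_i/\tau_{i+1}=\tau_{i+1}.$$

Thus $\Pr(V_i\not\subseteq V_{i+1})\le\nu\tau_{i+1}$, which tends to zero.

Second, $U_i$ nearly determines $X_J+V_i$. Let $e(u)$ be the probability, given $U_i=u$, that $X_J$ lies outside the coset in $Z_J$. This event is impossible under the target, so $\mathbb E\,e(U_i)\le\epsilon$. Given $U_i$, the variables $X_J$ and $Z_J$ are independent. For each $\lambda$ with $p_i(\lambda)>\tau_i$, some coset of $\lambda$ therefore contains $X_J$ with conditional probability at least $1-e(u)/\tau_i$. The intersection of these cosets is determined by $U_i$ and has at most $|V_i|$ elements. It contains $X_J$ with probability at least $1-\nu\sqrt\epsilon$. Fano's inequality gives

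$$\alpha_i\ge\log|\mathcal X|-H(X_J|U_i)\ge\mathbb E\log\frac{|\mathcal X|}{|V_i|}-o(1).$$

Third, continuity of entropy gives $H(\Lambda^n|X^n)\ge n(H(\Lambda_J)-o(1))$. The Markov chain gives $H(\Lambda_J|U_i)=H(\Lambda_J|U^i)\le H(\Lambda_J|V^i)$. Therefore

$$\gamma_i\ge\tfrac1n\big(H(\Lambda^n|X^n)-H(\Lambda^n|T_i)\big)\ge I(V^i;\Lambda_J)-o(1).$$

Pass to a subsequence along which the distribution of $(V^L,\Lambda_J)$ and the bounded numbers $\alpha_i,\gamma_i,\kappa_i$ all converge. The limit is a subgroup chain with $\alpha_i\ge a_i$ and $\gamma_i\ge g_i$. Then (15) gives (6).

For the two-way cascade, put $k_i=\max(0,\kappa_i-\gamma_i+g_i)$, so that $k_i\le\kappa_i$. The first part of (16) gives $R_i\ge a_i+g_i-k_i$. If $k_i>0$, the second part gives

$$k_1+\dots+k_i\le\kappa_1+\dots+\kappa_i-\gamma_i+g_i\le g_i.$$

If $k_i=0$, the same bound follows by induction from $g_{i-1}\le g_i$. This proves (7). ∎

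### 3) Proof of Corollary 1 (Erasure Channel)

Here $\Lambda=\{0\}$ with probability $p$, and $\Lambda=\mathcal X$ otherwise. Replacing every nonzero $V_i$ by $\mathcal X$ keeps the chain valid and does not increase $a_i$ or $g_i$. A chain of this form is described by $y_i=\Pr(V_i=\{0\})$, where $1=y_0\ge y_1\ge\dots\ge y_L\ge p$. With $H_b$ the binary entropy,

$$a_i=y_i\ln q,\qquad g_i=\psi(y_i),\qquad\psi(y)=H_b(p)-yH_b(p/y).$$

Comparing (4) with (6) for $L=2$ shows that $\mathsf C=\min_{p\le y\le1}\big(y\ln q+\psi(y)\big)$. Put $f(y)=y\ln q+\psi(y)-\mathsf C$. Since $\psi'(y)=\ln(1-p/y)$, the function $f$ is strictly convex. It vanishes only at $y^*=pq/(q-1)\in(p,1)$, and

$$\sigma:=\tfrac12f''(y^*)=\frac{(q-1)^2}{2pq}.$$

In the two-way cascade, take $y_i=y^*$ and $k_i=\psi(y^*)/L$ for $1\le i\le L$. This achieves rate $\mathsf C-\psi(y^*)/L$ on every link, and $\psi(y^*)>0$. Together with (5), this proves the two-way claim.

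In the one-way cascade, (6) at the common rate $\mathsf C-\delta$, with $\delta>0$, reads

$$y_i\le\Phi(y_{i-1}),\qquad\Phi(y)=\frac{\mathsf C-\delta-\psi(y)}{\ln q}=y-\frac{\delta+f(y)}{\ln q}.$$

The map $\Phi$ is increasing and satisfies $\Phi(y)<y$. The rate is therefore achievable exactly when the orbit of 1 stays in $[p,1]$ for $L$ steps. Let $L(\delta)$ be the largest such $L$. We estimate it by the usual calculation for passage near a tangency [16].

Fix a small $\xi>0$ and let $\delta\to0$. Outside $[y^*-\xi,y^*+\xi]$ the step lengths are bounded below, so the orbit takes a bounded number of steps there. By monotonicity, it enters this interval within $O(\xi^2+\delta)$ of the upper end. Near the interval $|f'|=O(\xi)$, so each step taken from inside it satisfies

$$\int_{\Phi(y)}^y\frac{dz}{\delta+f(z)}=\frac{1+O(\xi)}{\ln q}.$$

There we also have $f(z)=(1+O(\xi))\,\sigma(z-y^*)^2$. The integral over the whole passage is thus $(1+O(\xi)+o(1))\,\pi/\sqrt{\sigma\delta}$. Letting $\xi\to0$ gives

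$$L(\delta)\sim\frac{\pi\ln q}{\sqrt{\sigma\delta}}.$$

Since $L(\delta)$ is monotone, inverting this relation gives $\mathsf C-R_L^*\sim\pi^2(\ln q)^2/(\sigma L^2)$, as claimed. ∎
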